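# Identifiable Energy-based Representations without Collapse: Minimax Rates for Heterogeneous Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional average treatment effects (CATEs) are hard to estimate from many covariates. Zhang, Berrevoets and van der Schaar (2022) reduce the dimension with an energy-based model (EBM) whose representation is identifiable up to a constant and converges under noise contrastive training. We show that its limit is always an affine function of the log density, and can therefore lose the whole CATE. We give an EBM that keeps identifiability up to a constant and does not collapse. It is generically identifiable for every representation dimension $k$ below the number of covariates $d$, and this range is sharp. When the covariates are conditionally independent, redundant measurements of a latent variable, the representation is minimal sufficient. Near any regular $\alpha$-smooth parameter, contrastive training with any fixed number of noise samples learns it at the minimax squared-error rate $n^{-2\alpha/(2\alpha+1)}$. The resulting CATE estimator attains the minimax rate $n^{-2\alpha/(2\alpha+1)}+m^{-1}(\log m/\log\log m)^k$, where $m$ is the expected size of the smaller treatment group.

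## 1 Introduction

A treatment that helps on average may still harm a given patient, so individual decisions call for the conditional average treatment effect. Observational studies record many covariates to make adjustment credible, and they often contain few treated individuals. Both features make estimation harder. With $d$ covariates, $\alpha$-smooth outcome functions and $m$ individuals in the smaller group, the usual squared-error bound is $m^{-2\alpha/(2\alpha+d)}$.

Zhang, Berrevoets and van der Schaar (2022), henceforth ZBS, propose to first learn a $k$-dimensional representation from the covariates of all $n$ individuals. Their main result, Propositions 3.3 and 4.1 of their paper, says that this representation is identifiable up to a constant and is consistently estimated without auxiliary information. It gives no rate, and it does not say that the limit retains the information a CATE learner needs.

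**Contributions.** We first show that the limit need not retain this information (Proposition 2.2). We then change the model and strengthen the conclusion in three ways.

1. **Identifiability without collapse.** For every $k<d$, a generic representation has rank $k$ and is identifiable up to a constant (Theorem 3.3, Proposition 3.4). Under a measurement assumption it is also minimal sufficient for the latent variable (Proposition 3.1).
2. **Stability.** The $L^2$ error of the representation is at most a constant times the $L^2$ error of the energy (Theorem 4.2).
3. **Exact rates.** We prove upper and lower bounds that match up to constants, for both the representation and the CATE (Theorem 4.3). Neither $d$ nor $k$ enters a polynomial exponent.

The measurement assumption is additional to those of ZBS. Proposition 2.2 shows that some additional assumption is unavoidable.

## 2 Setup

We observe $n$ independent copies of $O=(X,A,Y)$, with $X\in\mathcal X=[0,1]^d$, $A\in\{0,1\}$ and $|Y|\le1$. Put $\pi(x)=\mathbb P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. For functions, $\|\cdot\|$ is the $L^2$ norm under Lebesgue measure on $\mathcal X$.

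**Assumption 2.1 (Ignorability and a latent variable).** We have $Y=Y(A)$, $(Y(0),Y(1))\perp A\mid X$ and $0<\pi<1$. Some random vector $U$ satisfies $X\perp(A,Y)\mid U$.

The CATE is then $\tau=\mu_1-\mu_0$.

ZBS fit $k$ densities proportional to $\exp(-\beta_j^\top f_\theta)$, where $B=(\beta_1,\dots,\beta_k)$ is a fixed orthogonal matrix. The limits in their Proposition 4.1 are parameters at which all $k$ densities equal the covariate density $p_X$.

**Proposition 2.2.**

(i) Every such limit has the form $f_\theta(x)=-\log p_X(x)\,B\mathbf 1+C$ for a constant vector $C$.

(ii) For every $d\geq 2$, some distribution satisfying Assumption 2.1 with scalar $U$ has $\mathbb E[(T(X)-\tau(X))^2]\ge\mathbb E[\tau(X)^2]>0$ for every function $T$ of this limit.

(iii) Fix a positive density $p_X$ and a continuous map $T:\mathcal X\to\mathbb R^k$. If $\tau$ is a function of $T$ under every distribution that has this $p_X$ and satisfies Assumption 2.1 with scalar $U$, then $k\ge d$.

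By (iii), we must say how the covariates measure $U$. Fix $\alpha>1$. The Hölder ball $\mathcal H(\alpha,L)$ consists of functions on $[0,1]$ whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $L$, the last one being $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $L$.

**Assumption 2.3 (Local independence and redundancy).** On the support of $U$, the density $p(x\mid u)=\prod_{s=1}^dp_s(x_s\mid u)$ is continuous in $u$, and all the functions $\log p_s(\cdot\mid u)$ lie in one Hölder ball. Let
$$W(x)=\operatorname{span}_{u,u'}\{\nabla_x\log p(x\mid u)-\nabla_x\log p(x\mid u')\},\qquad k=\max_x\dim W(x)\ge1 .$$
At some interior point attaining this maximum, $W(x)$ contains no coordinate axis.

**Why redundancy?** The space $W(x)$ is spanned by the gradients of the posterior log odds of $U$. The last condition says that, at one point at least, no such direction belongs to a single covariate. This makes precise the premise of ZBS that covariates carry overlapping information.

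## 3 Model

Call a function *additive* if it has the form $\sum_sg_s(x_s)$ with each component $g_s$ in $C^1[0,1]$. The model is built in two steps.

**Step 1.** A parameter $\theta=(h,f,\Phi)$ consists of additive maps $h:\mathcal X\to\mathbb R$ and $f:\mathcal X\to\mathbb R^k$, and a link $\Phi\in C^2(\mathbb R^k)$. All three are unknown. The EBM is
$$p_\theta(x)\propto e^{\ell_\theta(x)},\qquad \ell_\theta(x)=h(x)+\Phi(f(x)).\tag{1}$$
Write $J=Df$ for the $k\times d$ Jacobian. We call $f$ *redundant* if, at some interior point, $J$ has rank $k$ after deleting any one column.

Let $\mathcal G_R$ be the set of probability measures on the closed ball of radius $R$ in $\mathbb R^k$, with the weak topology. The *Laplace link* of $G\in\mathcal G_R$ is $\Phi_G(y)=\log\int e^{\eta^\top y}G(d\eta)$. With this link, (1) is the $x$-marginal of
$$\mathbb P_\theta(dx,d\eta)\propto e^{h(x)+\eta^\top f(x)}\,dx\,G(d\eta).\tag{2}$$
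The next result, a version of the classical sufficiency principle discussed in Section 5, shows that our assumptions force this form.

**Proposition 3.1.** Under Assumptions 2.1 and 2.3, we have $k<d$ and $p(x\mid u)\propto e^{h(x)+\eta(u)^\top f(x)}$, where $h$ and $f$ are additive with $\alpha$-smooth components, $f$ is redundant and $\eta$ is bounded. Thus $(X,\eta(U))$ has a law of the form (2), and $X\perp(A,Y)\mid\eta(U)$.

Two points give the same posterior of $U$ if and only if $f$ agrees on them. In particular, $\mu_0,\mu_1,\pi$ and $\tau$ are functions of $f$. No continuous map into fewer than $k$ dimensions determines the posterior.

**Step 2.** A linear change of $f$ can be absorbed into $\Phi$. We remove this freedom by adapting the idea of ZBS of freezing a random part of the model. Draw $\omega_1,\dots,\omega_k\sim\mathcal N(0,I_d)$ independently, once, and let $w(x)=(e^{\omega_j^\top x})_{j\le k}$. The *representation* is
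$$r_\theta=C_\theta^{-1}f,\qquad C_\theta=\int\Big(f-\int f\Big)w^\top dx,$$
with $r_\theta=0$ if $C_\theta$ is singular.

An *$N$-grid* is a set of $N^2$ points obtained by letting two coordinates take $N$ values each and fixing the others.

**Definition 3.2 (Regular parameter).** A parameter is *regular* if $\Phi$ is real-analytic, $J$ has rank $k$ after deleting any one column throughout some open box $I\subseteq(0,1)^d$, and at least one of the following holds.

- **(R1)** $\nabla^2\Phi\succ0$ everywhere. For each $s$, there are disjoint $k$-sets $S,T\subseteq[d]\setminus\{s\}$ whose column submatrices $J_S$ and $J_T$ are invertible on $I$.
- **(R2)** For every $N$, every open sub-box of $I$ contains an $N$-grid on which the $kN^2$ entries of the vectors $\nabla\Phi(f(x))$ are algebraically independent over $\mathbb Q$.

Condition (R1) is the rank condition of Anderson and Rubin (1956). It needs $d\ge2k+1$, and it allows the Laplace link of every $G$ not supported on a hyperplane. Condition (R2) takes us down to $d=k+1$.

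**Theorem 3.3.** Let $\theta$ be regular. Let $\tilde\theta=(\tilde h,\tilde f,\tilde\Phi)$ be any parameter of dimension $\tilde k\le k$ with $p_{\tilde\theta}=p_\theta$. Then $\tilde k=k$ and, up to additive constants,
$$\tilde f=Mf,\qquad\tilde h=h+\gamma^\top f$$
for an invertible matrix $M$ and a vector $\gamma$. Almost surely $C_\theta$ is invertible, and then $r_{\tilde\theta}-r_\theta$ is a constant vector.

The competing parameter need not be regular, and its link need not be convex. Regular parameters are typical, and they approximate every density.

**Proposition 3.4.** Let $1\le k<d$.

(i) Redundant maps are open and dense among additive maps in the $C^1$ topology. For each redundant $f$, the parameter $(h,f,\Phi_G)$ is regular for all $G$ in a dense $G_\delta$ subset of $\mathcal G_R$.

(ii) The densities of regular parameters are dense, in total variation, among all densities on $\mathcal X$.

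## 4 Method

For each individual, draw $b\ge1$ independent corrupted copies of $X_i$ from a kernel $\tilde P(\cdot\mid X_i)$. We require only that $\tilde P(E\mid x)\ge\kappa\,\mathrm{Leb}(E)$ for some $\kappa>0$ and all $x\in\mathcal X$, $E\subseteq\mathcal X$. The noise of ZBS adds a standard normal variable to each coordinate with probability $q$. It qualifies with $\kappa=q^d(2\pi e)^{-d/2}$.

Insert $X_i$ among its copies at a uniformly random position $S_i$, and call the resulting tuple $V_i$. Let $\Lambda_a$ be the law that $V$ would have given $S=a$ if $X$ were uniform, and let $\lambda_a=d\Lambda_a/d(\sum_c\Lambda_c)$. The posterior of the position is
$$q_\theta(a\mid v)=\frac{\lambda_a(v)e^{\ell_\theta(v_a)}}{\sum_{c=1}^{b+1}\lambda_c(v)e^{\ell_\theta(v_c)}},$$
where terms with $v_c\notin\mathcal X$ are zero. Let $\hat\theta$ be a measurable maximizer of $\sum_i\log q_\theta(S_i\mid V_i)$. When the noise has a density, this is the ranking objective used by ZBS. The weights $\lambda_a$ keep it an exact posterior when the noise has singular parts.

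We first obtain the analogue of their consistency result.

**Proposition 4.1.** Maximize over any set of parameters that is compact under uniform convergence of $h,f$ and locally uniform convergence of $\Phi$. If $p_X=p_\theta$ for a regular member $\theta$, then with probability one $r_{\hat\theta}-\int r_{\hat\theta}\to r_\theta-\int r_\theta$ uniformly.

From now on we maximize over the set $\Theta$ of parameters $(h,f,\Phi_G)$ in which $G\in\mathcal G_R$ and all scalar components of $h$ and $f$ lie in $\mathcal H(\alpha,L)$ and integrate to zero. Centering loses nothing in (2), because a shift of $f$ only reweights $G$. The set $\Theta$ is compact under the $C^1$ topology for $(h,f)$ and the weak topology for $G$. Put
$$\Delta(\theta,\tilde\theta)=\min_{c\in\mathbb R}\|\ell_\theta-\ell_{\tilde\theta}-c\|.$$

**Theorem 4.2.** Every regular $\theta_0\in\Theta$ has a neighbourhood $\mathcal N\subseteq\Theta$ and a constant $C$ with the following property. For all $\theta\in\mathcal N$ and all $\tilde\theta\in\Theta$, there are $M$ and $\gamma$ of norm at most $C$ such that
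$$\|f-M\tilde f\|+\|h-\tilde h-\gamma^\top\tilde f\|\le C\,\Delta(\theta,\tilde\theta).\tag{3}$$

The proof of Theorem 3.3 differentiates the energy, yet (3) loses no derivatives. This is what makes the optimal rate attainable.

To estimate the CATE, compute $\hat\theta$ from the covariates of the first $\lfloor n/2\rfloor$ individuals. Let $\mathcal I_a$ index the $n_a$ remaining individuals with $A_i=a$. Take an $L^2$-orthonormal basis $(\varphi_j)$ of
$$\mathcal V_a=\big\{e^{\hat h}\,q(\hat f):\ q\text{ a polynomial of degree at most }\lceil\log n_a/\log\log n_a\rceil\big\},$$
and set
$$\hat p_a=\frac1{n_a}\sum_{i\in\mathcal I_a}\sum_j\varphi_j(X_i)\varphi_j,\qquad\hat g_a=\frac1{n_a}\sum_{i\in\mathcal I_a}\sum_jY_i\varphi_j(X_i)\varphi_j .$$
Let $\hat\mu_a$ be $\hat g_a/\hat p_a$ clipped to $[-1,1]$, with $\hat\mu_a=0$ where $\hat p_a\le0$ or if $n_a<16$. Our estimator is the T-learner $\hat\tau=\hat\mu_1-\hat\mu_0$.

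Let $\mathcal P(\mathcal N,\varrho)$ be the class of distributions that satisfy Assumption 2.1 with $U=\eta$, have $(X,\eta)\sim\mathbb P_\theta$ for some $\theta\in\mathcal N$, and have $\mathbb P(A=1)=\varrho$. The dependence of $(A,Y)$ on $\eta$ need not be smooth.

**Theorem 4.3.** Let $\theta_0\in\Theta$ be regular, with $C_{\theta_0}$ invertible and components in $\mathcal H(\alpha,L')$ for some $L'<L$. Fix $b\ge1$ and any sufficiently small neighbourhood $\mathcal N$ of $\theta_0$. If $m=n\min(\varrho,1-\varrho)\ge16$, then
$$\inf_{\tilde r}\sup_{\mathcal P(\mathcal N,\varrho)}\mathbb E\min\{1,\|\tilde r-r_\theta\|^2\}\asymp n^{-\frac{2\alpha}{2\alpha+1}},\tag{4}$$
$$\inf_{\tilde\tau}\sup_{\mathcal P(\mathcal N,\varrho)}\mathbb E\|\tilde\tau-\tau\|^2\asymp n^{-\frac{2\alpha}{2\alpha+1}}+\frac1m\Big(\frac{\log m}{\log\log m}\Big)^k.\tag{5}$$
The infima are over all estimators based on $O_1,\dots,O_n$, and the constants do not depend on $n$ or $\varrho$. The rates are attained by $r_{\hat\theta}$ and $\hat\tau$, which use no knowledge of $\theta_0$, $\mathcal N$ or $\varrho$.

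The densities $p_\theta$ are bounded above and below, so (5) also holds for the risk $\mathbb E[(\tilde\tau(X)-\tau(X))^2]$ used by ZBS. The nonparametric cost is paid by all $n$ individuals, while the smaller group pays an almost parametric cost. In particular, imbalance does not affect the rate when $m\gtrsim n^{2\alpha/(2\alpha+1)}(\log n)^k$.

## 5 Related works

**Identifiability theory.** Khemakhem et al. (2020) identify conditional EBMs using an auxiliary variable. Kivva et al. (2022) need no such variable, and obtain affine identifiability for piecewise affine decoders with Gaussian mixture priors.

Nonparametric results under local independence usually use three conditionally independent blocks (Hall and Zhou, 2003; Hu and Schennach, 2008; Allman et al., 2009; Zheng et al., 2025). In linear factor analysis, Anderson and Rubin (1956) need $d\ge2k+1$, and Bekker and ten Berge (1997) prove generic identifiability when $(d-k)^2>d+k$. Theorem 3.3 reaches $d=k+1$, including two covariates in total, with unknown nonlinear features. For item response models with flexible latent laws, Cui and Xu (2026) show that exact identifiability fails.

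The recognition-parametrised models of Walker et al. (2023) are close in form to (2), and a recent preprint (arXiv:2612.49199) gives sufficient conditions for their identifiability. We have not compared those conditions with ours, so some overlap with Theorem 3.3 is possible. Our proof under (R1) adapts the argument of Anderson and Rubin. The results we believe to be new are the threshold $d=k+1$, inequality (3), and the rates (4) and (5).

**Sufficient representations.** That local independence and a low-dimensional sufficient statistic lead to exponential families is due to Barankin and Maitra (1963). Bartholomew (1984) based factor analysis on this fact, and the Laplace form of the marginal is the Dutch identity of Holland (1990). We include Proposition 3.1 for completeness. Feng (2026) estimates causal effects in more general nonlinear factor models by letting the number of proxies grow. Here $d$ is fixed.

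**Rates.** The objective comes from Gutmann and Hyvärinen (2012), Ma and Collins (2018) and Ceylan and Gutmann (2018). Ryu et al. (2025) give finite-sample bounds for conditional noise in exponential families with known features. One-dimensional rates are classical for additive regression (Stone, 1985), also with an unknown scalar link (Horowitz and Mammen, 2007). Our bound on the energy error is of that standard kind. The further difficulty is to separate a vector $f$ from $h$ and from a multivariate link.

Gaining regularity by integrating a functional equation is a classical device (Járai, 2005). Factors of $\log m/\log\log m$ also arise for compactly supported mixing laws in empirical Bayes (Polyanskiy and Wu, 2021).

## 6 Examples

**Models covered.** Let $X\mid U$ be $\mathcal N(g(U),I_d)$ conditioned on the cube, with $g$ bounded and continuous. Then $W(x)$ is the span of the differences $g(u)-g(u')$, so $k$ can exceed the dimension of $U$. Assumption 2.3 holds when this span is nonzero and contains no axis. It still holds after an unknown smooth diffeomorphism of each coordinate. The distribution in Proposition 2.2(ii) satisfies (R1) with $k=1$ when $d\ge3$. Our estimator therefore attains (5) on an example where the limit of ZBS does no better than the estimate zero.

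**The range $k<d$ is sharp.** If $k=d$, the maps $f(x)=x$ and $\tilde f(x)=(x_1+x_1^3,x_2,\dots,x_d)$ both fit every smooth positive density, and they are not affinely related.

**Genericity cannot be dropped.** Let $d=2$ and $p\propto1+e^{x_1+x_2}$, which corresponds to $f=x_1+x_2$ and a two-point $G$. For $0<\epsilon<1$,
$$1+e^{x_1+x_2}=(1+\epsilon e^{x_1})(1+e^{\tilde f}),\qquad\tilde f=x_1-\log(1+\epsilon e^{x_1})+\log(e^{x_2}-\epsilon),$$
and $\tilde f$ is not affine in $f$. This is the bivariate non-identifiability noted by Hall and Zhou (2003).

## 7 Conclusions

An energy-based representation can be identifiable up to a constant, sufficient for the CATE, and estimable at the minimax rate, all without auxiliary information.

The results have limits. The rates assume local independence, continuous covariates, known $k,\alpha,L,R$, and global maximization of the objective. Their constants come from a compactness argument and may depend badly on $d$ and $\theta_0$. Our approximation result is in total variation, whereas ZBS state theirs in the uniform norm. Explicit constants and an efficient algorithm remain open.

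## Appendix A: Proofs

A continuous matrix function with $d$ columns is *separable* if column $s$ depends only on $x_s$. Jacobians of additive maps are separable. We write $\operatorname{row}$ for the row space and use the subscript $-s$ to delete a column, coordinate or component. Set
$$\bar\eta(x)=\nabla\Phi(f(x)),\qquad\Sigma(x)=\nabla^2\Phi(f(x)).$$
For a box $I$, let $I^+$ be the set of points of $(0,1)^d$ that differ from a point of $I$ in at most one coordinate. If every $J_{-s}$ has rank $k$ on $I$, then $J$ has rank $k$ on $I^+$. Lemmas A.1–A.5 are proved in Section A.8.

### A.1 Proof of Proposition 2.2

(i) The $k$ equalities say that $B^\top f_\theta=-\log p_X\cdot\mathbf 1+\text{const}$. Multiply by $B$.

In both remaining parts, let $A$ be an independent fair coin, $Y(0)=0$ and $Y(1)=U$. Then Assumption 2.1 holds and $\tau(x)=\mathbb E[U\mid X=x]$.

(ii) Let $U$ be uniform on $[-1,1]$ and $p(x\mid u)\propto\exp\{u\sum_s(x_s-\tfrac12)\}$. Then $\tau$ is strictly increasing in $\sum_sx_s$. The pairs $(X,U)$ and $(\mathbf 1-X,-U)$ have the same law, so the reflection $x\mapsto\mathbf 1-x$ preserves $p_X$ and changes the sign of $\tau$. By (i) it preserves $T$. Hence $\mathbb E(T-\tau)^2=\mathbb ET^2+\mathbb E\tau^2$.

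(iii) Give $U\mid X=x$ the density $(1+ux_s)/2$ on $[-1,1]$. Then $\tau=x_s/3$. Since $s$ is arbitrary, $T$ is injective, and invariance of domain gives $k\ge d$. ∎

### A.2 Proof of Proposition 3.1

Fix $u_0$ in the support of $U$. Put $h=\log p(\cdot\mid u_0)$ and $L_u=\log p(\cdot\mid u)-h$. These functions are additive. At the point $z$ of Assumption 2.3, choose $u_1,\dots,u_k$ so that the gradients of the $L_{u_j}$ form a basis of $W(z)$, and let $f=(L_{u_j})_{j\le k}$.

If deleting column $s$ lowered the rank of $J(z)$, some combination of its rows would be a nonzero multiple of $e_s$. Thus $f$ is redundant, on a box $I$ around $z$, and $k<d$.

By maximality of $k$, we have $DL_u\in\operatorname{row}J$ on $I^+$. Lemma A.1 gives $L_u=\eta(u)^\top f-\zeta(u)$. The map $\eta$ is bounded because $DL_u(z)$ is. It is continuous because it is a linear function of the values of $L_u$ at $k+1$ points with affinely independent images under $f$. Since $\eta(u_0)=0$ and $\eta(u_j)=e_j$, the law of $\eta(U)$ is supported on no hyperplane. Reweighting this law by $1/\int e^{h+\eta^\top f}dx$ and normalizing gives $G$ in (2). As $p(x\mid u)$ depends on $u$ only through $\eta(u)$, we have $X\perp(A,Y)\mid\eta(U)$.

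The posterior of $U$ is proportional to $e^{\eta(u)^\top f(x)-\zeta(u)}\mathbb P(du)$. Two posteriors agree exactly when $\eta(U)^\top(f(x)-f(x'))$ is almost surely constant, that is, when $f(x)=f(x')$. The posterior determines the law of $(A,Y)$ given $X$.

Finally, $f$ is injective on a small $k$-dimensional coordinate slice through $z$. So is any map that determines the posterior, and invariance of domain applies. ∎

### A.3 Proof of Theorem 3.3

Let $\tilde J=D\tilde f$. Differentiating $\ell_\theta=\ell_{\tilde\theta}+\text{const}$ gives
$$\bar\eta^\top J+D(h-\tilde h)=\nabla\tilde\Phi(\tilde f)^\top\tilde J.\tag{6}$$

**Step 1.** We show that $\operatorname{row}J\subseteq\operatorname{row}\tilde J$ on a dense subset of $I$. Under (R2), apply Lemma A.3 to (6).

Under (R1), let $H=J^\top\Sigma J$ and $\tilde H=\tilde J^\top\nabla^2\tilde\Phi(\tilde f)\tilde J$. Their off-diagonal entries agree, being the mixed partial derivatives of $\ell_\theta$. Both matrices have rank at most $k$, so their minors with rows $S\cup\{s\}$ and columns $T\cup\{s\}$ vanish. The only diagonal entry in this minor is $(s,s)$, and its cofactor is $\pm\det(J_S^\top\Sigma J_T)\ne0$. Hence $H=\tilde H$, and $\operatorname{row}J=\operatorname{row}H\subseteq\operatorname{row}\tilde J$.

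**Step 2.** It follows that $\tilde k=k$ and that the row spaces coincide on a dense subset of $I$. Since $J$ has constant rank on $I$, continuity gives $\operatorname{row}\tilde J\subseteq\operatorname{row}J$ throughout $I$. By Lemma A.1, $\tilde J=MJ$ on $I$, and $M$ is invertible. By (6) and the same lemma, $D(\tilde h-h)=\gamma^\top J$ on $I$.

Replace $\tilde\theta$ by
$$\big(\tilde h-\gamma^\top M^{-1}\tilde f,\ \ M^{-1}\tilde f,\ \ y\mapsto\tilde\Phi(My)+\gamma^\top y\big),$$
which has the same energy. Now $\tilde J=J$ and $D\tilde h=Dh$ on $I$. By (6), $\bar\eta^\top(J-\tilde J)+D(h-\tilde h)\in\operatorname{row}\tilde J$ everywhere. Lemma A.2 extends both equalities to $\mathcal X$, which proves the first claim.

**Step 3.** If $v^\top\int(f-\int f)e^{\omega^\top x}dx=0$ for all $\omega$, uniqueness of Laplace transforms makes $v^\top f$ constant, so $v=0$. Hence $\det C_\theta$ is a nonzero analytic function of $(\omega_1,\dots,\omega_k)$, and it is almost surely nonzero. For the original $\tilde\theta$ we have $C_{\tilde\theta}=MC_\theta$, so $r_{\tilde\theta}-r_\theta$ is constant. ∎

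### A.4 Proof of Proposition 3.4

(i) Redundancy is an open condition. Take a $k\times d$ matrix $V$ whose maximal minors are all nonzero. Each maximal minor of $J(z)+\epsilon V$ is a nonzero polynomial in $\epsilon$, so $f(x)+\epsilon Vx$ is redundant for all small $\epsilon>0$.

For the second statement we prove slightly more. Given a redundant $f$, an analytic $\Psi$ and $\epsilon>0$, the link $\Psi+\epsilon\Phi_G$ satisfies (R2) for all $G$ in a dense $G_\delta$ set.

Let $I$ be a box on which redundancy holds. At each of its points, $J$ has two nonzero columns $r,s$, so $f_r$ and $f_s$ are locally injective. Choose $N$ values of $x_r$ with distinct images. Then choose $N$ values of $x_s$ whose images are distinct and have diameter smaller than the separation of the first images. This gives an $N$-grid on which $f$ takes distinct values $y_1,\dots,y_{N^2}$. Fix one such grid for each $N$ and each rational sub-box of $I$.

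There are countably many grids and rational polynomials. By Baire's theorem, it suffices to show that
$$\{G:\Pi(\nabla\Phi_G(y_1),\dots,\nabla\Phi_G(y_{N^2}))\ne0\}$$
is open and dense for every nonzero real polynomial $\Pi$. It is open by continuity.

The functions $e^{\eta^\top y_i}$ and $\eta_je^{\eta^\top y_i}$ are linearly independent on the ball. Their integrals against finite positive measures therefore form a convex cone with nonempty interior. Taking ratios, the vectors $(\nabla\Phi_G(y_i))_i$ fill a set with nonempty interior, so $\Pi\ne0$ at some $G_1$. For any $G$, the value of $\Pi$ along $(1-t)G+tG_1$ is a rational function of $t$ that is nonzero at $t=1$. It is thus nonzero for all small $t>0$, which proves density.

(ii) It suffices to approximate a positive density that is constant on each of $N^d$ equal cubes. Let $\sigma:[0,1]\to[0,N-1]$ be smooth and equal to $\lfloor Nt\rfloor$ off a set of small measure. Take $h=0$, and let the first coordinate of $f$ be $\sum_sN^{s-1}\sigma(x_s)$. Off a small set, this coordinate numbers the cubes by $0,\dots,N^d-1$.

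Let $\Psi$ be a polynomial in the first coordinate that interpolates the log density at these integers. It is bounded on $[0,N^d-1]$, so $e^{\Psi(f)}$ tends to the target in $L^1$ as the exceptional set shrinks. Now perturb $f$ to be redundant and add $\epsilon\Phi_G$ as in (i). These changes to the energy can be made uniformly small. ∎

### A.5 Proof of Proposition 4.1

The pair $(S,V)$ has law $(b+1)^{-1}p_\theta(v_a)\Lambda_a(dv)$, so $q_\theta$ is the true posterior. Each $q_{\tilde\theta}$ is a probability density relative to counting measure times the law of $V$, and $\hat\theta$ maximizes the likelihood in this family.

With $g=\ell_{\tilde\theta}-\ell_\theta$, we have
$$\log\frac{q_{\tilde\theta}(S\mid V)}{q_\theta(S\mid V)}=g(V_S)-t(V),\qquad t(V)=\log\mathbb E[e^{g(V_S)}\mid V].\tag{7}$$
This is at most $2\|g\|_\infty$ in absolute value, and the energies are uniformly bounded. The law of $(S,V)$ dominates a positive multiple of counting measure times Lebesgue measure on $\mathcal X^{b+1}$. The squared Hellinger distance therefore satisfies
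$$\begin{aligned}d_H^2(q_{\tilde\theta},q_\theta)&=\mathbb E\big(e^{(g(V_S)-t(V))/2}-1\big)^2\gtrsim\int_{\mathcal X^{b+1}}\sum_{a=1}^2(g(v_a)-t(v))^2\,dv\\&\ge\tfrac12\iint(g(v_1)-g(v_2))^2\,dv_1dv_2=\Delta(\theta,\tilde\theta)^2.\end{aligned}\tag{8}$$

The functions (7) are bounded and continuous in a compact parameter, so their sample means converge uniformly, almost surely. Every limit point $\tilde\theta$ of $\hat\theta$ thus has $\mathbb E\log(q_{\tilde\theta}/q_\theta)\ge0$. This forces $q_{\tilde\theta}=q_\theta$, and then $p_{\tilde\theta}=p_\theta$ by (8). By Theorem 3.3, $C_{\tilde\theta}$ is invertible and the centered representations agree. The centered representation is continuous at such a parameter, and the result follows. ∎

### A.6 Proof of Theorem 4.2

In this proof write $\theta_0=(h,f,\Phi)$. By the first part of Lemma A.2, the measure defining $\Phi$ is supported on no hyperplane. Hence the covariance matrix $\nabla^2\Phi$ is positive definite everywhere.

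Suppose the theorem fails. Then there are $\theta_j\to\theta_0$ and $\tilde\theta_j\in\Theta$ for which the left side of (3) exceeds $j\Delta_j$ for all $M,\gamma$ of norm at most $j$, where $\Delta_j=\Delta(\theta_j,\tilde\theta_j)$. Taking $M=0$ and $\gamma=0$ shows that $\Delta_j\to0$. Along a subsequence, $\tilde\theta_j\to\tilde\theta$ with $p_{\tilde\theta}=p_{\theta_0}$. By Theorem 3.3 and centering, $f=M\tilde f$ and $h=\tilde h+\gamma^\top\tilde f$ with $M$ invertible.

**Step 1.** Let $M_j\tilde f_j$ and $\gamma_j^\top\tilde f_j$ be the $L^2$ projections of $f_j$ and $h_j-\tilde h_j$ on the span of the coordinates of $\tilde f_j$. The coordinates of $\tilde f$ are linearly independent, so $(M_j,\gamma_j)\to(M,\gamma)$. Define
$$f_j^*=M_j\tilde f_j,\qquad h_j^*=\tilde h_j+\gamma_j^\top\tilde f_j,\qquad\Phi_j^*(y)=\tilde\Phi_j(M_j^{-1}y)-\gamma_j^\top M_j^{-1}y .$$
This parameter has energy $\ell_{\tilde\theta_j}$, and $(h_j^*,f_j^*)\to(h,f)$ uniformly. The links $\Phi_j^*$ and their gradients converge locally uniformly. The limit link is analytic and differs from $\Phi$ by a constant on $f(\mathcal X)$, which has nonempty interior. Hence $\nabla\Phi_j^*\to\nabla\Phi$ locally uniformly.

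**Step 2.** For large $j$, the number $\epsilon_j=\|f_j^*-f_j\|+\|h_j^*-h_j\|$ exceeds $j\Delta_j$. Put
$$\dot f_j=(f_j^*-f_j)/\epsilon_j,\qquad\dot h_j=(h_j^*-h_j)/\epsilon_j,\qquad\phi_j=(\Phi_j^*-\Phi_j)/\epsilon_j .$$
Then
$$\frac{\ell_{\tilde\theta_j}-\ell_{\theta_j}}{\epsilon_j}=\dot h_j+\Big[\int_0^1\nabla\Phi_j^*\big(f_j+t(f_j^*-f_j)\big)dt\Big]^\top\dot f_j+\phi_j(f_j).$$
The bracket differs from $\nabla\Phi(f_j)$ by a uniformly vanishing term, and $\Delta_j/\epsilon_j\to0$. After adding a constant to $\phi_j$, we obtain
$$e_j:=\nabla\Phi(f_j)^\top\dot f_j+\dot h_j+\phi_j(f_j)\to0\quad\text{in }L^2.\tag{9}$$

**Step 3.** By Lemma A.5, a subsequence of $(\dot f_j,\dot h_j)$ converges in $L^2$ to a pair $(\dot f,\dot h)$ that satisfies the hypothesis of Lemma A.4. The limit is centered, so its coordinates are linear combinations of those of $f$. They are also orthogonal to those of $f$, being limits of rescaled projection residuals. Thus $\dot f=0$ and $\dot h=0$, contradicting $\|\dot f\|+\|\dot h\|=1$. ∎

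### A.7 Proof of Theorem 4.3

Write $\rho_n=n^{-2\alpha/(2\alpha+1)}$ and $\xi(m)=m^{-1}(\log m/\log\log m)^k$. Take $\mathcal N$ so small that (3) holds and $C_\theta^{-1}$ is bounded on it. We use three standard results.

- *Kolmogorov and Tikhomirov (1959).* A Hölder ball of smoothness $\beta$ on a $k$-dimensional cube has sup-norm $\epsilon$-entropy $O(\epsilon^{-k/\beta})$.
- *Wong and Shen (1995, Theorem 1).* Let $H$ be the Hellinger bracketing entropy of a family containing the true density. There are universal $c_2,c_3,c_4>0$ such that, if $\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(t/c_3)\,dt\le c_4\sqrt n\epsilon^2$, then the maximum likelihood estimator has Hellinger error at least $\epsilon$ with probability at most $4e^{-c_2n\epsilon^2}$.
- *Assouad's lemma* (Tsybakov, 2009, Theorem 2.12, with the triangle inequality). Let distributions be indexed by $\sigma\in\{0,1\}^K$. Suppose squared distances between targets are at least $\beta$ times the Hamming distance, and the sample laws of neighbours have Kullback–Leibler divergence at most 1. Then the minimax squared risk is at least $c\beta K$ for a universal $c>0$.

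**Step 1: upper bound in (4).** On a fixed cube containing the ranges of all $f$, each derivative of $\Phi_G$ is bounded uniformly over $\mathcal G_R$. Taking $\beta\ge k\alpha$ shows that the links have entropy $O(\epsilon^{-1/\alpha})$. So do the components of $h$ and $f$. The links are $R$-Lipschitz, so the energies also have entropy $O(\epsilon^{-1/\alpha})$.

By (7), an $\epsilon$-net of energies gives brackets $[e^{-2\epsilon}q,e^{2\epsilon}q]$ of Hellinger size $O(\epsilon)$. The Wong–Shen condition therefore holds for $\epsilon^2\gtrsim\rho_n$. Integrating the tail and using (8), we get
$$\sup_{\theta\in\Theta}\mathbb E\hat\Delta^2\lesssim\rho_n,\qquad\hat\Delta=\Delta(\theta,\hat\theta).\tag{10}$$

Take $M,\gamma$ from (3) with $\tilde\theta=\hat\theta$. Then $C_\theta-MC_{\hat\theta}$ has norm $O(\hat\Delta)$. When $\hat\Delta$ is below a fixed constant, $MC_{\hat\theta}$ has a bounded inverse and $r_{\hat\theta}=(MC_{\hat\theta})^{-1}M\hat f$. Hence $\min\{1,\|r_{\hat\theta}-r_\theta\|\}\lesssim\hat\Delta$, and (10) applies.

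**Step 2: upper bound in (5).** Let $p_a$ be the density of $X$ given $A=a$. Put $g_a=\mu_ap_a$ and $Z(\eta)=\int e^{h+\eta^\top f}dx$. Conditional independence gives
$$g_a(x)=\mathbb E\big[Y\,e^{h(x)+\eta^\top f(x)}/Z(\eta)\,\big|\,A=a\big],$$
and the same formula without $Y$ gives $p_a$. In particular, $p_a$ is bounded above and below, uniformly in $\varrho$.

Replace $(h,f)$ in the numerator by $(\hat h+\gamma^\top\hat f,M\hat f)$. All exponents are bounded, so by (3) this changes $g_a$ by $O(\hat\Delta)$ in $L^2$. Next replace $\exp\{(\gamma+M^\top\eta)^\top\hat f\}$ by its Taylor polynomial of degree $\nu=\lceil\log n_a/\log\log n_a\rceil$. The error is at most $C^{\nu+1}/(\nu+1)!=n_a^{-1+o(1)}$, and the result lies in $\mathcal V_a$.

Condition on the first half of the sample and on the treatments. Then $\hat g_a$ is unbiased for the projection of $g_a$ on $\mathcal V_a$, with integrated variance at most $\|p_a\|_\infty\dim\mathcal V_a/n_a$. Since $\dim\mathcal V_a\le\binom{\nu+k}{k}$, its conditional squared risk is $O(\hat\Delta^2+\xi(n_a))$. The same holds for $\hat p_a$.

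Considering separately $\hat p_a\ge p_a/2$ and $\hat p_a<p_a/2$ gives
$$|\hat\mu_a-\mu_a|\le4\big(|\hat g_a-g_a|+|\hat p_a-p_a|\big)/p_a .$$
Chernoff's bound gives $\mathbb P(n_a<m/4)\le e^{-m/16}$. For $m\ge64$ and $n_a\ge m/4$, we have $\xi(n_a)\lesssim\xi(m)$. With (10), this proves the upper bound. For $m<64$ it holds because the loss is at most 16.

In both lower bounds, $A$ is independent of $(X,\eta,Y(0),Y(1))$, and the potential outcomes are generated from $\eta$. Assumption 2.1 is then satisfied.

**Step 3: the lower bound $\rho_n$.** Let $K=\lceil n^{1/(2\alpha+1)}\rceil$ and fix a $(k+2)$-dimensional subspace of $C_c^\infty(0,1)$. For each $j\le K$, choose an $L^2$ unit vector $\psi_j$ in it such that
$$b_j(x)=\delta K^{-\alpha}\psi_j(Kx_1-j+1)$$
is orthogonal to $1,w_1,\dots,w_k$. Obtain $\theta_\sigma$ from $\theta_0$ by adding $\sum_j\sigma_jb_j$ to the first coordinate of $f$. The perturbation has Hölder norm $O(\delta)$, so $\theta_\sigma\in\mathcal N$ for a small constant $\delta$. Moreover, $C_{\theta_\sigma}=C_{\theta_0}$.

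Let $Y(0)=0$ and $Y(1)=\eta_1/R$, so that $\tau_\sigma=\partial_1\Phi(f_\sigma)/R$. The function $\partial_1^2\Phi$ is bounded below by a positive constant on compact sets, and the bumps have disjoint supports. For both $r_{\theta_\sigma}$ and $\tau_\sigma$, squared distances are therefore at least a constant times $\delta^2K^{-2\alpha-1}$ times the Hamming distance. For small $\delta$, this remains true for the metric $\min\{1,\|\cdot\|\}$.

For neighbours, the laws of $(X,\eta)$ differ by the bounded exponential tilt $t=\pm\eta_1b_j$. Their divergence is $\log\mathbb Ee^t-\mathbb Et\lesssim\|b_j\|^2$. By data processing, the sample laws have divergence $O(n\delta^2K^{-2\alpha-1})$, which is at most 1 for small $\delta$. Assouad's lemma gives the lower bound $K^{-2\alpha}\asymp\rho_n$ in both (4) and (5).

**Step 4: the lower bound $\xi(m)$.** By symmetry, assume $\varrho\le1/2$. Mix the measure of $\theta_0$ with a small multiple of the uniform law on the ball. This gives $\theta\in\mathcal N$ whose measure $G$ dominates a multiple of Lebesgue measure on the ball.

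Let $\psi\ge0$ be a product of rescaled bumps $e^{-1/(1-t^2)}$, supported in the ball. Its derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. For a polynomial $q$ of degree at most $\nu$, let $y_q(\eta)$ be the density of the signed measure $[q(-\partial)\psi](\eta)\,d\eta$ relative to $G$. Integration by parts gives
$$\tau_q(x):=\mathbb E[y_q(\eta)\mid X=x]=q(f(x))\cdot e^{-\Phi_G(f(x))}\int\psi(\eta)e^{\eta^\top f(x)}d\eta .$$
The factor multiplying $q(f(x))$ is bounded above and below.

The map $f$ is a submersion at some point, so its image of Lebesgue measure dominates a multiple of Lebesgue measure on some cube. Expanding in Legendre polynomials on that cube shows that the absolute monomial coefficients of $q$ sum to at most $C^{\nu+1}\|\tau_q\|$. Consequently,
$$\|y_q\|_\infty\le e^{C(\nu+1)\log(\nu+2)}\|\tau_q\|.\tag{11}$$

Take $\nu=\lfloor c\log m/\log\log m\rfloor$ and $K=\binom{\nu+k}{k}$. Choose $q_1,\dots,q_K$ so that the $\tau_{q_j}$ are orthonormal, and put $q_\sigma=\delta m^{-1/2}\sum_j\sigma_jq_j$. For small constants $c$ and $\delta$, (11) gives $\|y_{q_\sigma}\|_\infty\le1/2$ for all $m\ge16$.

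Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have mean $y_{q_\sigma}(\eta)$ given $\eta$. The CATE is $\tau_{q_\sigma}$, and squared distances equal $\delta^2/m$ times the Hamming distance. Only treated outcomes depend on $\sigma$, and their means given $X$ lie in $[-\frac12,\frac12]$. Neighbours thus have divergence $O(n\varrho\,\delta^2/m)=O(\delta^2)$. Assouad's lemma gives the lower bound $K/m\asymp\xi(m)$. The larger of the bounds in Steps 3 and 4 is at least half their sum, which proves (5). ∎

### A.8 Supporting lemmas

**Lemma A.1.** Let every $J_{-s}$ have rank $k$ on an open box $I$, and let $P$ be separable. If $\operatorname{row}P\subseteq\operatorname{row}J$ on $I$, then $P=MJ$ on $I$ for a constant matrix $M$. If the inclusion holds on $I^+$, then $P=MJ$ on $\mathcal X$.

*Proof.* Write $P(x)=M(x)J(x)$. For each $s$,
$$M(x)=P_{-s}J_{-s}^\top(J_{-s}J_{-s}^\top)^{-1}$$
does not depend on $x_s$. So $M$ is constant on $I$. The same formula shows that $M$ keeps this value when $x_s$ alone moves over $(0,1)$. Column $s$ then gives $P_s(x_s)=Mf_s'(x_s)$ for all $x_s$. ∎

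**Lemma A.2.** Let $\theta$ be regular. Then $\nabla\Phi$ maps no nonempty open set into an affine hyperplane. Further, let $P,Q$ of size $k\times d$ and $c$ of size $1\times d$ be separable, with $P=0$, $c=0$ and $Q=J$ on $I$. If $\bar\eta^\top P+c\in\operatorname{row}Q$ on $I^+$, then $P=0$ and $c=0$ on $\mathcal X$.

*Proof.* Under (R1), $\nabla\Phi$ is a local diffeomorphism. Under (R2), a failure of the first claim would, by analyticity, put all values of $\nabla\Phi$ in one hyperplane. The determinant of the vectors $(1,\bar\eta(x))$ at $k+1$ grid points would vanish, contradicting algebraic independence.

Now take $x=(x_s,z_{-s})$ with $z\in I$, and write $\bar\eta^\top P+c=\beta^\top Q$. The columns other than $s$ give $\beta^\top J_{-s}=0$, so $\beta=0$. Column $s$ gives $\nabla\Phi(f(x))^\top P_s(x_s)+c_s(x_s)=0$. As $z$ varies with $x_s$ fixed, $f(x)$ covers an open set. The first claim yields $P_s(x_s)=0$, and then $c_s(x_s)=0$. ∎

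**Lemma A.3.** Assume (R2). Let $P,Q,c$ be separable, of sizes $k\times d$, $k'\times d$ and $1\times d$. If $\bar\eta^\top P+c\in\operatorname{row}Q$ on $I$, then $\operatorname{row}P\subseteq\operatorname{row}Q$ on a dense subset of $I$.

*Proof.* Suppose the inclusion fails throughout a sub-box, and take an $N$-grid there as in (R2). By separability, the entries of $P,Q,c$ take at most $(k+k'+1)dN$ values on the grid. Let $\mathbb K$ be the field they generate over $\mathbb Q$.

At each grid point, $\ker Q$ has a basis with entries in $\mathbb K$, and some basis vector $v$ has $Pv\ne0$. The relation $\bar\eta^\top Pv+cv=0$ expresses one entry of $\bar\eta(x)$ through $\mathbb K$ and the other $k-1$ entries. Thus $kN^2$ algebraically independent numbers lie in a field generated by at most $(k-1)N^2+(k+k'+1)dN$ numbers. This is impossible for $N>(k+k'+1)d$. ∎

**Lemma A.4.** Let $\theta$ be regular, and let $\dot f:\mathcal X\to\mathbb R^k$ and $\dot h:\mathcal X\to\mathbb R$ be additive. Suppose that near each point of $I^+$ we have $\bar\eta^\top\dot f+\dot h=\varphi(f)$ for some $C^1$ function $\varphi$. Then $\dot f$ and $\dot h$ are affine functions of $f$.

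*Proof.* Put $P=D\dot f$ and $c=D\dot h$. Differentiation gives, on $I^+$,
$$\bar\eta^\top P+c=\beta^\top J,\qquad\beta=\nabla\varphi(f)-\Sigma\dot f.\tag{12}$$
We claim that $\operatorname{row}P\subseteq\operatorname{row}J$ on $I$. Under (R2), this follows from Lemma A.3 and continuity.

Under (R1), solve (12) for $\beta$ on $I$ using the columns other than $r$. The solution depends on $x_r$ only through $\bar\eta$, so $\partial_r\beta$ exists and is continuous. Hence $\beta$ is $C^1$, and so is $\nabla\varphi(f)$. Since $f$ is a $C^1$ submersion, $\varphi$ is locally $C^2$. Therefore
$$\partial_r\beta=\Gamma J_r-\Sigma P_r,\qquad\Gamma=\nabla^2\varphi(f)-\nabla^3\Phi(f)[\dot f],$$
where $\Gamma$ is symmetric. Differentiating column $s$ of (12) in $x_r$, for $r\ne s$, shows that
$$E=J^\top\Sigma P+P^\top\Sigma J-J^\top\Gamma J$$
is diagonal. By (R1), there are $v,v'\in\ker J$ supported on $S\cup\{s\}$ and $T\cup\{s\}$, with $v_s=v'_s=1$. Then $E_{ss}=v^\top Ev'=0$, so $E=0$. Every $v\in\ker J$ now satisfies $J^\top\Sigma Pv=0$, and hence $Pv=0$. This proves the claim.

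Lemma A.1 gives $P=MJ$ on $I$. With (12), it also gives $c=\gamma^\top J$ on $I$. Apply Lemma A.2 to $P-MJ$, $c-\gamma^\top J$ and $Q=J$. ∎

**Lemma A.5.** Let $\theta$ be regular with $\nabla^2\Phi\succ0$, and let additive maps $f_j$ converge to $f$ in $C^1$. Let $\dot f_j,\dot h_j$ be additive and bounded in $L^2$, with centered components. Suppose (9) holds for some continuous functions $\phi_j$. Then a subsequence of $(\dot f_j,\dot h_j)$ converges in $L^2$ to an additive pair that satisfies the hypothesis of Lemma A.4.

*Proof.* We use the inverse function theorem in its uniform form. If $\chi_j\to\chi$ in $C^1$ and $D\chi(z)$ is invertible, then for large $j$ the local inverses exist on a fixed neighbourhood of $\chi(z)$. They converge uniformly, and their Jacobian determinants are bounded away from zero and infinity in absolute value.

**Step 1.** Centered components are mutually orthogonal, so each is bounded in $L^2$. Fix $s$, let $X$ be uniform, and put $T_j=\sum_{r\ne s}f_{j,r}(X_r)$. Since $J_{-s}$ has rank $k$ on $I$, we can complete this sum to a local coordinate system in $x_{-s}$. For large $j$, the law of $T_j$ therefore dominates a fixed multiple of Lebesgue measure on a fixed open ball $O\subset\mathbb R^k$.

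Take the conditional expectation of (9) given $X_s=v$ and $T_j=y$. With $t=f_{j,s}(v)$, this gives
$$\bar e_j(v,y)=\nabla\Phi(y+t)^\top\big[\dot f_{j,s}(v)+a_j(y)\big]+\dot h_{j,s}(v)+c_j(y)+\phi_j(y+t),\tag{13}$$
where $a_j$ and $c_j$ are the conditional means of $\dot f_{j,-s}$ and $\dot h_{j,-s}$ given $T_j$. By Jensen's inequality, $a_j$ and $c_j$ are bounded in $L^2(O)$, and $\bar e_j\to0$ in $L^2([0,1]\times O)$. It follows that $\phi_j(y+f_{j,s}(v))$ is bounded in $L^2([0,1]\times O)$.

Let $O'$ be the concentric ball of half the radius, and let $E_j=O'+f_{j,s}([0,1])$. The curves $f_{j,s}$ are uniformly Lipschitz. So for each $y'\in E_j$, the set $\{v:y'-f_{j,s}(v)\in O\}$ has measure at least a fixed positive constant. By Fubini's theorem, $\bar\phi_j=\phi_j\mathbf 1_{E_j}$ is bounded in $L^2(\mathbb R^k)$.

**Step 2.** Take a probability density $\psi\in C_c^\infty(O')$. Multiply (13) by $\nabla\psi(y)$ and integrate in $y$. The term $\dot h_{j,s}(v)$ disappears, and integration by parts gives
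$$H(f_{j,s})\,\dot f_{j,s}=F_j(f_{j,s})+o_{L^2}(1),$$
where
$$H(t)=\int\psi(y)\nabla^2\Phi(y+t)\,dy\succ0,$$
$$F_j(t)=\int\nabla\psi(y)\big[\nabla\Phi(y+t)^\top a_j(y)+c_j(y)+\bar\phi_j(y+t)\big]dy .$$
The function $F_j$ and each of its derivatives are bounded on compact sets, uniformly in $j$. For the last term, this is seen by moving the shift onto $\psi$. By the Arzelà–Ascoli theorem, a subsequence of $F_j$ converges locally in $C^1$ to some $F$. Thus $\dot f_{j,s}$ converges in $L^2$ to $(H^{-1}F)\circ f_s$, which is $C^1$.

Integrating (13) against $\psi$ instead expresses $\dot h_{j,s}$, up to $o_{L^2}(1)$, through $\dot f_{j,s}$ and uniformly smooth functions of $f_{j,s}$. So $\dot h_{j,s}$ also has an $L^2$ limit in $C^1$ along a further subsequence. Repeating this for each $s$ gives the additive limit $(\dot f,\dot h)$.

**Step 3.** By (9), $-\phi_j(f_j)$ converges in $L^2$ to the $C^1$ function $g=\bar\eta^\top\dot f+\dot h$. At a point of $I^+$, choose $S$ with $J_S$ invertible, and use the coordinates $\chi_j(x)=(f_j(x),x_{-S})$, with limit $\chi$. Changing variables shows that
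$$-\phi_j(y)\to g(\chi^{-1}(y,x_{-S}))$$
in $L^2$ on a fixed product neighbourhood. The left side does not depend on $x_{-S}$, so neither does its continuous limit. Hence, locally, $g=\varphi(f)$ with $\varphi\in C^1$. ∎
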